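# THE ARMIJO CONSTANT 1/2 IS THE THRESHOLD OF ACCELERATION FOR PRESCRIBED MOMENTUM IN [0, 1]

Claude

*Autonomous unpublished manuscript*

**1.** The subject of this note is the step-size test in Nesterov's method [1]. That method accepts a gradient step of size $\alpha$ at a point $y$ if the function decreases by at least $c\alpha\|f'(y)\|^2$, with $c=1/2$, and then makes an extrapolation ("ravine") step. In the gradient method a test of this kind [2] works with every $c\in(0,1)$, and a smaller $c$ admits longer steps. Two ways of improving [1] therefore suggest themselves: lowering $c$, and over-relaxing the gradient step as in the optimized gradient method [3].

We show that either change destroys the acceleration, and that it cannot be recovered by retuning the extrapolation. For $c<1/2$ and **every** sequence of extrapolation coefficients in $[0,1]$ fixed in advance, the best point found in $N$ iterations has worst-case error at least of order $1/N$, in dimension $N+5$. With relaxation factor $\eta\in[1,2]$, the best attainable order is $1/N^2$ if $\eta\le 2c$ and $1/N$ if $\eta>2c$. If $\eta>2c$ and the coefficients tend to 1, as in [1] and [3], the error grows exponentially on a single smooth convex function on $\ell^2$.

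The lower bounds valid for all first-order methods have order $1/N^2$ (see [4]) and do not detect this effect. The closest results known to me concern constant parameters: the cycles of momentum methods found in [5] and [6], and the bound of order $1/N$ for time-invariant methods in [7]. Here the coefficients vary arbitrarily with the iteration, and every step has to pass the test. One-dimensional quadratics suggest the wrong threshold. On them the test means $\alpha L\le2(1-c)$, while the limiting recursion of [1] is stable for $\alpha L<4/3$, which points to $c=1/3$.

Three ingredients are borrowed. They are the Huber function as a bad example for short steps [8], the idea of setting it against an example in which long steps overshoot (see [9] for the gradient method), and the smoothing of piecewise linear examples by infimal convolution (see [10]).

**2.** Let $f$ be a convex function on a Hilbert space whose gradient is Lipschitz with constant $L$. Let $x^*$ be a minimum point and $f^*=f(x^*)$. Fix $c\in(0,1)$ and sequences $\{\beta_k\}$, $\{\gamma_k\}$, and consider the following method.

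0) Take points $y_0,z$ with $f'(z)\ne f'(y_0)$, and set

$$x_{-1}=y_0,\qquad \alpha_{-1}=\|y_0-z\|/\|f'(y_0)-f'(z)\|. \tag{1}$$

1) *Iteration $k\ge0$.* a) Let $\alpha_k$ be the first of the numbers $\alpha=2^{-i}\alpha_{k-1}$, $i=0,1,\dots$, satisfying

$$f(y_k)-f(y_k-\alpha f'(y_k))\ge c\alpha\|f'(y_k)\|^2. \tag{2}$$

b) Set

$$x_k=y_k-\alpha_kf'(y_k),\qquad y_{k+1}=x_k+\beta_k(x_k-x_{k-1})+\gamma_k(x_k-y_k). \tag{3}$$

In the lower bounds we assume that, for some $\eta\in[1,2]$ and all $k$,

$$0\le\beta_k\le1,\qquad (\eta-1)\beta_k\le\gamma_k\le1. \tag{4}$$

The method of [1] has $\gamma_k=0$, $\eta=1$ and $c=1/2$. The main iteration of [3] satisfies (4) with $\eta=2$. Throughout,

$$\delta=\eta/2-c,\qquad R=\|y_0-x^*\|,\qquad \sigma_k=\beta_k+\gamma_k.$$

Write $g_k=f'(y_k)$ and $w_k=y_k-x_{k-1}$. When $\alpha_k\equiv1$, formulas (3) become

$$x_k=x_{k-1}+w_k-g_k,\qquad w_{k+1}=\beta_kw_k-\sigma_kg_k,\qquad w_0=0. \tag{5}$$

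Thus $g_j$ contributes $-B(j,k)g_j$ to $x_k-x_{k-1}$, where

$$B(j,j)=1,\qquad B(j,k)=\sigma_j\beta_{j+1}\cdots\beta_{k-1}\quad(k>j).$$

Put $S_T=\sum_{0\le j\le k\le T}B(j,k)$. This is the distance from $y_0$ to $x_T$ when (5) is applied to a linear function with unit gradient. For the gradient method $S_T=T+1$.

By an *example* we mean a convex function on $\mathbf R^{N+5}$ with $L$-Lipschitz gradient, together with points $y_0,z,x^*$, such that $R>0$ and $\alpha_{-1}=\dots=\alpha_N=1$.

**THEOREM 1.** *There exist absolute constants $A,\kappa>0$ and a function $N_0(\delta)$ with the following property. Suppose that (4) holds, $\delta>0$ and $N\ge N_0(\delta)$. Then:*

1) *There is an example with*

$$\min_{0\le k\le N}f(x_k)-f^*\ge\frac{\kappa\delta^2}{\ln(2/\delta)}\,\frac{LR^2}{N}.$$

2) *There is an example with*

$$f(x_N)-f^*\ge\frac{\kappa\delta}{\ln(2/\delta)}\,\frac{LR^2}{N}.$$

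3) *If $S_N>16A(N+1)\delta^{-1}\ln(2/\delta)$, there is an example with*

$$f(x_N)-f^*\ge LR^2\exp\bigl((\delta N)^{1/3}/4\bigr).$$

The coefficients may depend on $N$. Since $f(y_k)\ge f(x_k)$, assertion 1) also covers the points $y_k$. No trial step is rejected in the examples, so the theorem holds equally for any other reduction factor, and for a search that begins at $\alpha=1$ in every iteration.

We first construct a function that amplifies the motion on prescribed intervals of iterations, and keeps part of the gain from one interval to the next. Put $p_j=\sum_{k=j}^{N+1}B(j,k)\ge1$.

**LEMMA.** *Suppose that (4) holds and $\delta>0$. Let the integers*

$$-1=s_0<t_1<s_1<\dots<t_n<s_n<t_{n+1}=N+1$$

*satisfy $\beta_{t_m}\cdots\beta_{s_m}\ge1/2$ for $1\le m\le n$, and put $P_m=\sum_{s_{m-1}<j\le t_m}p_j$. Then there are a convex function $f\ge f(0)=0$ on $\mathbf R^{N+3}$ with $L=6/\delta$, and a unit vector $y_0$, such that the sequence (5) satisfies (2) with $\alpha=1$ for all $k\le N$, and*

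$$f(x_k)\ge\prod_{m=1}^{n+1}\Bigl(\frac{\delta}{64P_m}\Bigr)^2\prod_{m=1}^ne^{\delta(s_m-t_m)},\qquad s_n<k\le N. \tag{6}$$

**PROOF.** We prescribe vectors $g_k$, define the points by (5), and then find a function having these gradients.

a) *The vectors.* Put $c_1=c+\delta/2=(\eta-\delta)/2$. Then

$$\frac\delta2\le c_1\le1-\frac\delta2,\qquad \frac{\eta}{c_1}-1=\frac{\eta+\delta}{\eta-\delta}\ge e^{\delta}. \tag{7}$$

Let $e_{-1},\dots,e_{N+1}$ be an orthonormal basis, with coordinates $x^{(i)}$. Take $y_0=e_{-1}$ and $d_{-1}=1$. Call the indices in $(s_{m-1},t_m]$ *slow* and those in $(t_m,s_m]$ *fast*.

If $k$ is fast or is the first index of a slow interval, put

$$W_k=w_k^{(k-1)},\qquad b_k=\beta_kW_k/\sigma_k,$$

with $b_k=0$ if $\sigma_k=0$. The definitions below give $W_k\ge0$. Hence, by (4),

$$0\le\eta b_k\le W_k,\qquad \beta_kW_k-\sigma_kb_k=0. \tag{8}$$

On a slow interval $(s,t]=(s_{m-1},t_m]$ put $\varepsilon=\varepsilon_m=\delta d_s/(16P_m)$ and

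$$g_{s+1}=b_{s+1}e_s+\varepsilon(e_s-e_t),\qquad g_k=\varepsilon(e_s-e_t)\quad(s+1<k\le t).$$

For a fast index put

$$g_k=b_ke_{k-1}-d_ke_k,\qquad d_k=(b_kW_k/c_1-b_k^2)^{1/2}.$$

Then $b_kW_k=c_1\|g_k\|^2$. From (7) and (8) we get $d_k\ge e^{\delta/2}b_k$, so that

$$W_{k+1}=\sigma_kd_k\ge e^{\delta/2}\beta_kW_k. \tag{9}$$

Also $W_{t_m+1}\ge\sigma_{t_m}\varepsilon_m\ge\beta_{t_m}\varepsilon_m$. Since $\sigma_{s_m}\le2$, it follows that

$$d_{s_m}\ge\tfrac14e^{\delta(s_m-t_m)/2}\varepsilon_m.$$

Consequently $\varepsilon_{n+1}^2$ is at least the right side of (6).

b) *The trajectory.* Order the points as $y_0,x_0,y_1,\dots,x_{N+1}$. The following two facts are read off from (5) and (8).

(I) Let $k$ be fast. Coordinate $k-1$ is nondecreasing up to $y_k$, and increases by $W_k$ between $x_{k-1}$ and $y_k$. From $x_k$ on it is constant, and no smaller than at $x_{k-1}$. Coordinate $k$ is zero up to $y_k$ and equals $d_k$ at $x_k$.

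(II) Let $(s,t]=(s_{m-1},t_m]$, and put $D=d_s+W_{s+1}-b_{s+1}\ge d_s$. Coordinate $s$ equals $d_s$ at $x_s$, equals $D+b_{s+1}$ at $y_{s+1}$, and equals $D-r$ from $x_{s+1}$ on. Here $r$ is the displacement caused by the terms $\varepsilon e_s$. It equals $\varepsilon$ at $x_{s+1}$, is nondecreasing, and never exceeds $\varepsilon P_m=\delta d_s/16$. Coordinate $t$ is zero up to $y_{s+1}$ and equals $r$ from $x_{s+1}$ to $x_t$.

In particular, if $k$ is fast, coordinate $k$ is at least $(1-\delta/16)d_k$ from $x_k$ on.

c) *The function.* For an affine function $\ell$ with gradient $g\ne0$, and for $M>0$, put

$$[\ell]_M(x)=\min_u\Bigl\{\max(\ell(u),0)+\frac M2\|u-x\|^2\Bigr\}.$$

This function is convex, has an $M$-Lipschitz gradient, and lies between $0$ and $\max(\ell,0)$. Explicitly,

$$[\ell]_M=\begin{cases}0,&\ell\le0,\\ M\ell^2/(2\|g\|^2),&0\le\ell\le\|g\|^2/M,\\ \ell-\|g\|^2/(2M),&\ell\ge\|g\|^2/M.\end{cases}\tag{10}$$

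Its gradient is $0$ in the first case and $g$ in the third.

Take $M=2/\delta$. Let $f$ be the sum of $[\ell]_M$ over the following affine functions. For each fast $k$ we take

$$\ell_k(x)=\langle g_k,x-x_{k-1}\rangle.$$

For each slow interval $(s,t]$ we take

$$\varphi(x)=\varepsilon(x^{(s)}-x^{(t)}-X),\qquad \psi(x)=b_{s+1}(x^{(s)}-D+\varepsilon),$$

where $X=x_t^{(s)}-x_t^{(t)}$, and $\psi$ is omitted if $b_{s+1}=0$. By (II), $X\ge(1-\delta/8)d_s>0$.

All these affine functions are nonpositive at the origin, so $f\ge f(0)=0$. Each coordinate occurs in at most three of them. Adding the quadratic upper bounds for the summands shows that one can take $L=3M=6/\delta$.

d) *The gradients.* By (I), $\ell_k\le0$ at all points up to $x_{k-1}$, and

$$\ell_k(y_k)=c_1\|g_k\|^2\ge\|g_k\|^2/M,\qquad \ell_k(x_k)=-(1-c_1)\|g_k\|^2\le-\frac\delta2\|g_k\|^2.$$

After $x_k$ the value of $\ell_k$ exceeds $\ell_k(x_k)$ by at most $\delta d_k^2/16$, so it stays negative.

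Now consider a slow interval $(s,t]$. If $s\ge0$, both $\varphi$ and $\psi$ are nonpositive up to $y_s$. By (I) and (II), $\varphi$ is nonincreasing from $y_{s+1}$ to $x_t$, vanishes at $x_t$, and is nonpositive afterwards. For $s<k\le t$,

$$\varphi(y_k)=\varphi(x_k)+\langle\varphi',g_k\rangle\ge\|\varphi'\|^2=2\varepsilon^2. \tag{11}$$

Similarly, $\psi$ vanishes at $x_{s+1}$, is nonpositive afterwards, and satisfies $\psi(y_{s+1})=\langle\psi',g_{s+1}\rangle\ge\|\psi'\|^2$. It now follows from (10) that $f'(y_k)=g_k$ for every $k$.

e) *The test.* Let $k$ be slow. The only summands that can be nonzero at $y_k$ or $x_k$ come from $\varphi$ and, if $k=s+1$, from $\psi$. These affine functions are nonnegative at $x_k$, and their gradients add up to $g_k$. Since $\langle\varphi',\psi'\rangle\ge0$, the squared norms of their gradients add up to at most $\|g_k\|^2$. Therefore

$$f(y_k)-f(x_k)\ge\Bigl(1-\frac1{2M}\Bigr)\|g_k\|^2\ge c\|g_k\|^2.$$

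Let $k$ be fast. Then

$$f(y_k)=\Bigl(c_1-\frac1{2M}\Bigr)\|g_k\|^2=\Bigl(c+\frac\delta4\Bigr)\|g_k\|^2. \tag{12}$$

We have $f(x_k)=0$ unless a slow interval begins at $k+1$. In that case its parameters satisfy $\varepsilon\le\delta d_k/16$ and $b_{k+1}\le2d_k$. Hence

$$f(x_k)\le\varepsilon\,\frac{\delta d_k}{8}+b_{k+1}\varepsilon\le\frac\delta4d_k^2\le\frac\delta4\|g_k\|^2.$$

Thus (2) holds in all cases.

Finally, for $s_n<k\le N$ inequality (11) gives $\varphi(x_k)\ge\varphi(y_{k+1})\ge2\varepsilon_{n+1}^2$. By (10), $f(x_k)\ge\varepsilon_{n+1}^2$, which proves (6). ∎

**PROOF OF THEOREM 1.** Put $\theta_0=A\ln(2/\delta)$. Choose the absolute constant $A$ so large that, for all $\delta\in(0,1)$, we have $\theta_0\ge4$ and

$$\frac{\delta^3e^{\theta/2-1}}{512\,\theta^3}\ge e^{\theta/4}\qquad(\theta\ge\theta_0). \tag{13}$$

Put $H=16\theta_0(N+1)/\delta$. Let $T$ be the first index not exceeding $N$ with $S_T>H$. If there is none, let $T=N+1$. We use one function for the iterations before $T$ and another for the remaining ones.

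a) *The iterations $k<T$.* On the real line take $y_0=1$, $\varepsilon=1/(2H)$ and $f_0(x)=[\varepsilon x]_\delta$. The derivative of $f_0$ is $\delta$-Lipschitz and $c\le1-\delta$, so $\alpha=1$ satisfies (2) at every point.

For $k<T$, induction gives $y_k\ge x_k=1-\varepsilon S_k\ge1/2\ge\varepsilon/\delta$. These points lie on the linear part of $f_0$, and therefore

$$f_0(x_k)\ge\frac\varepsilon2-\frac{\varepsilon^2}{2\delta}\ge\frac1{8H},\qquad k<T. \tag{14}$$

b) *Choice of intervals when $T\le N$.* Divide $0,\dots,T$ into consecutive groups, closing a group as soon as the product of its coefficients $\beta_k$ is less than $1/2$. The last group may remain unclosed. Let $l_1,l_2,\dots$ be the lengths of the groups.

If $j\le k$ belong to groups $i\le i'$, then $B(j,k)\le4\cdot2^{i-i'}$. Hence

$$H<S_T\le4\sum_{i\le i'}2^{i-i'}l_il_{i'}\le8\sum_il_i^2. \tag{15}$$

Put $u_i=\delta l_i$ and $U=\sum u_i^2$. Then

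$$U>2\theta_0\delta(N+1)\ge2\theta_0\sum_iu_i.$$

Let $n(\theta)$ be the number of groups with $u_i\ge\theta$. There is a $\theta\ge\theta_0$ with $n(\theta)\ge U/\theta^3$. Otherwise we would have

$$U=\int_0^\infty2\theta\,n(\theta)\,d\theta\le\theta_0\sum_iu_i+\frac{2U}{\theta_0}<U.$$

Fix such a $\theta$, and select the corresponding $n=n(\theta)\ge1$ groups. Each has at least four elements. Let $t_m$ be the first index, and $s_m$ the next to last index, of the $m$th selected group. The hypotheses of the lemma hold, $s_n<T$, and

$$\delta(s_m-t_m)\ge\theta-2,\qquad n\theta\ge(n\theta^3)^{1/3}\ge(\delta N)^{1/3}. \tag{16}$$

c) *The iterations $T\le k\le N$.* It remains to bound the numbers $P_m$. For $j\le T$ put $\bar p_j=\sum_{k=j}^TB(j,k)\ge1$.

Let $j\le t_m$, where $m\le n$. The selected groups numbered $m+1,\dots,n-1$ are closed and lie in $(j,T]$. Thus $B(j,k)\le4\cdot2^{m-n}$ for $k>T$, and

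$$p_j\le\bar p_j\bigl(1+4(N+1)2^{m-n}\bigr).$$

By (15), $\sum_j\bar p_j=S_T\le8n\theta^3/\delta^2$. The inequality between the arithmetic and geometric means now gives

$$\prod_{m=1}^nP_m\le\Bigl(\frac{8\theta^3}{\delta^2}\Bigr)^n\prod_{i=0}^\infty\bigl(1+4(N+1)2^{-i}\bigr)\le\Bigl(\frac{8\theta^3}{\delta^2}\Bigr)^ne^{C\ln^2(N+2)},$$

with an absolute constant $C$. Also $P_{n+1}\le2(N+2)^2$.

Let $f_1$ be the function given by the lemma. Using (6), (13) and (16), we find for $T\le k\le N$ that

$$f_1(x_k)^{1/2}\ge\frac{\delta\,e^{-C\ln^2(N+2)}}{128(N+2)^2}\Bigl(\frac{\delta^3e^{\theta/2-1}}{512\,\theta^3}\Bigr)^n\ge\frac{\delta\,e^{-C\ln^2(N+2)}}{128(N+2)^2}\,e^{(\delta N)^{1/3}/4}.$$

For $N\ge N_0(\delta)$ this implies

$$f_1(x_k)\ge\frac6\delta\exp\bigl((\delta N)^{1/3}/4\bigr),\qquad T\le k\le N. \tag{17}$$

d) *The examples.* For a sum of functions of disjoint sets of variables, recursion (5) splits and the inequalities (2) can be added. To each function named below we add $\xi^2/2$ in a new variable $\xi$, whose initial value is zero. We take $z$ to differ from $y_0$ in this variable only. Then (1) gives $\alpha_{-1}=1$, and $\xi$ remains zero. Unused variables are added if necessary to make the dimension $N+5$.

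If $T=N+1$, assertions 1) and 2) follow from (14), using $f_0$ with $L=R=1$. The hypothesis of 3) fails in this case.

If $T\le N$, assertions 2) and 3) follow from (17), using $f_1$ with $L=6/\delta$ and $R=1$. For 1) take the sum of $f_0$ and $f_1$ in disjoint variables. Then $L=6/\delta$ and $R^2=2$, and by (14) and (17) the error is at least $1/(8H)$ for every $k\le N$. ∎

**3.** The examples in Theorem 1 depend on $N$. When the coefficients tend to 1, the fast part of the construction can be continued indefinitely.

**THEOREM 2.** *Suppose that (4) holds, $\delta>0$ and $\beta_k\to1$. Then there are a convex function on $\ell^2$ that attains its minimum and has $L=6/\delta$, points $y_0,z$, and a number $C_0>0$, such that method (1)–(3) has $\alpha_k\equiv1$ and*

$$f(x_k)-f^*\ge C_0e^{\delta k/2}$$

*for all sufficiently large $k$.*

**PROOF.** Choose $t\ge0$ so that $\beta_k\ge e^{-\delta/4}$ for $k\ge t$. In particular, $1/2\le\beta_k\le\sigma_k\le2$ for these $k$. Carry out the construction of the lemma with the single slow interval $(-1,t]$, with $\varepsilon=\delta/(16S_t)$, and with every $k>t$ fast.

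Again $X>0$. No bound on $r$ is needed after $x_t$, because coordinate $-1$ occurs only in $\varphi$, which remains nonpositive. By (9), $W_{k+1}\ge e^{\delta/4}W_k$ for $k>t$. Moreover $\|g_k\|\ge b_k\ge W_k/4$.

For $k\ge t+2$ replace $\ell_k$ by $\ell_k+h_k$, where $h_k=\delta b_kd_{k-1}/8$. From $W_k=\sigma_{k-1}d_{k-1}$, $b_k\le W_k$ and $b_kW_k=c_1\|g_k\|^2$ we obtain

$$\frac{\delta c_1}{16}\|g_k\|^2\le h_k\le\frac\delta4\min\{\|g_k\|^2,\|g_{k-1}\|^2\}. \tag{18}$$

At the origin, and at all points up to $y_{k-1}$, the new affine function equals $h_k-b_kd_{k-1}<0$. From $x_k$ on it is at most $h_k-\delta\|g_k\|^2/2<0$. Thus the gradients at the points $y_k$ are unchanged, and the values $f(y_k)$ have not decreased. At $x_{k-1}$ the function $f$ acquires the value $Mh_k^2/(2\|g_k\|^2)\le h_k$. By (12) and (18), test (2) is still satisfied.

Each summand vanishes at the origin together with its gradient, and each coordinate occurs in at most three summands. The series for $f$ and $f'$ therefore converge on $\ell^2$, and $L=6/\delta$ remains valid.

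By (18), $f(x_{k-1})$ is at least a fixed positive multiple of $\|g_k\|^2$, which gives the stated growth. The additional variable $\xi$ ensures $\alpha_{-1}=1$, as before. ∎

**4.** We now check that the condition $\delta>0$ and the order $1/N$ in Theorem 1 are exact. Assertions 1) and 2) below are proved by standard arguments; the first is the argument of [1] with a relaxation term of the form used in [3]. Assertion 3) shows that, for $\eta=1$, the dependence on $\delta$ in assertion 2) of Theorem 1 is correct up to the logarithm.

For a sequence $a_k\ge1$ with $a_0=1$, put

$$\beta_k=(a_k-1)/a_{k+1},\qquad \gamma_k=(\eta-1)a_k/a_{k+1}. \tag{19}$$

**THEOREM 3.** *For every convex $f$ with $L$-Lipschitz gradient and a minimum point $x^*$, method (1)–(3) has the following properties for all $N\ge0$.*

1) *If $0<\eta\le2c$, and (19) is used with $a_{k+1}^2-a_{k+1}=a_k^2$, then*

$$f(x_N)-f^*\le\frac{2LR^2}{\eta(1-c)(N+2)^2}.$$

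2) *If $\beta_k=\gamma_k=0$, then*

$$f(x_N)-f^*\le\frac{(1+c^{-2})LR^2}{2(1-c)(N+1)}.$$

3) *If $\eta=1$, $0<\delta\le1/32$, and (19) is used with $a_k=\min\{1+k/8,\ 1/(32\delta)\}$, then*

$$f(x_N)-f^*\le900\,LR^2\Bigl(\frac\delta{N+1}+\frac1{(N+1)^2}\Bigr).$$

**PROOF.** Test (2) holds whenever $\alpha\le2(1-c)/L$, and $\alpha_{-1}\ge1/L$. Hence $\alpha_k\ge(1-c)/L$ for all $k$.

Put $G_k=\alpha_kg_k$ and $F_k=\alpha_k(f(x_k)-f^*)$ for $k\ge0$, and put $F_{-1}=\alpha_0(f(y_0)-f^*)$. Since the steps do not increase, $\alpha_k(f(x_{k-1})-f^*)\le F_{k-1}$. The inequalities $c\|G_0\|^2\le F_{-1}\le\|G_0\|R$ give $F_{-1}\le R^2/c$.

Under (19), the vectors $Z_k=x_{k-1}+a_kw_k-x^*$ satisfy $Z_{k+1}=Z_k-\eta a_kG_k$ and $\|Z_0\|=R$. Take the convexity inequalities at $y_k$ for the points $x_{k-1}$ and $x^*$, with weights $a_k^2-a_k$ and $a_k$, and combine them with (2). We obtain

$$a_k^2F_k-(a_k^2-a_k)F_{k-1}\le\frac{\|Z_k\|^2-\|Z_{k+1}\|^2}{2\eta}+\delta a_k^2\|G_k\|^2. \tag{20}$$

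In case 1) we have $\delta\le0$, and summation gives $a_N^2F_N\le R^2/(2\eta)$. The assertion follows because $a_N\ge(N+2)/2$.

In case 2),

$$\|x_k-x^*\|^2\le\|x_{k-1}-x^*\|^2-2F_k+\|G_k\|^2,\qquad c\|G_k\|^2\le F_{k-1}-F_k.$$

Thus $2\sum_{k\ge0}F_k\le(1+c^{-2})R^2$. The assertion follows because $f(x_k)$ is nonincreasing.

In case 3) put $v_k=x_k-x_{k-1}=w_k-G_k$. Convexity and (2) give

$$F_k+\tfrac12\|v_k\|^2\le F_{k-1}+\tfrac12\|w_k\|^2+\delta\|G_k\|^2. \tag{21}$$

Here $\|G_k\|^2\le2\|v_k\|^2+2\|w_k\|^2$, $w_{k+1}=\beta_kv_k$ and $\beta_k\le1-32\delta$. It follows that $E_k=F_k+(\frac12-2\delta)\|v_k\|^2$ is nonincreasing.

Multiply (21) by $a_k^2$, add (20), and use the same bound on $\|G_k\|^2$. Sum over $0\le k\le N+1$. For $0\le k\le N$ the resulting coefficients of $F_k$ and $\|v_k\|^2$ are, respectively,

$$2a_k^2-2a_{k+1}^2+a_{k+1}\ge\frac{a_k}2,\qquad a_k^2\bigl(\tfrac12-4\delta\bigr)-(a_k-1)^2\bigl(\tfrac12+4\delta\bigr)\ge\frac{a_k}4.$$

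The terms with index $N+1$ are nonnegative. Therefore

$$\sum_{k=0}^Na_kE_k\le R^2+2F_{-1}\le7R^2.$$

The sequence $a_k$ is concave, so $\sum_{k\le N}a_k\ge(N+1)a_N/2$. Since $\alpha_N\ge1/(2L)$, we conclude that $f(x_N)-f^*\le28LR^2/((N+1)a_N)$. This implies 3). ∎

For $\eta\ge1$ all the coefficients in Theorem 3 satisfy (4). We end with what the results say about the two methods of §1.

a) *The ravine method ($\gamma_k=0$).* Some choice of $\beta_k\in[0,1]$ guarantees an error $o(1/N)\,LR^2$, uniformly over smooth convex problems, if and only if $c\ge1/2$. With the coefficients of [1], every $c<1/2$ permits exponential divergence. A weaker test can still be used if the form of the step is changed: assertion 1) of Theorem 3 applies with $\eta=2c<1$, for which $\gamma_k$ is negative. With $\eta=2c$ its bound is $LR^2/(c(1-c)(N+2)^2)$. This is smallest at $c=1/2$, where it coincides with the estimate in [1].

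b) *The optimized gradient method ($\eta=2$).* By Theorem 2, no $c\in(0,1)$ makes test (2) safe for the main iteration of [3]. Its gain of a factor of two therefore cannot be carried over to the line search of [1]. The line-search methods in [11] obtain such a gain with a different test, which involves gradients at two points.

The lower bounds do not cover unbounded coefficients, or coefficients chosen from the observed values and gradients, as in adaptive restarting. I do not know whether the logarithm in assertion 2) of Theorem 1 can be removed.
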